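# A Szegő Formula for the Single-Input MARE and Its Approximation by Lossless Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified algebraic Riccati equation (MARE) is known to be a standard discrete-time algebraic Riccati equation (DARE) with a modified input weighting, which must be recomputed whenever the original weighting $r$ changes. This paper asks whether the characteristic parameter $\gamma$ can instead be absorbed into the plant, for all $r>0$ at once. For a single input and $\gamma$ above its critical value, we first prove an exact Szegő formula: $r+b^TXb$ is a constant times the geometric mean of $r+s$ under a probability measure independent of $r$. We deduce that $X$ is a limit, locally uniformly in $r$, of compressions of single-input DARE solutions with the same weighting and matching input vectors. Both results extend to mean-square stabilizable single-input systems with commuting i.i.d. state matrices, and hence to i.i.d. gaps between received packets. They can fail without commutativity, and they can fail for the MARE with any $m\ge2$ inputs and any $\gamma\in(0,1)$. Finally, the measure of the single-input MARE is identified through a free convolution power.

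**Key words:** modified algebraic Riccati equation; Szegő formula; packet loss; free convolution.

## 1 Introduction

For a lossless single-input plant, the effect of the input weighting $r$ on the linear quadratic regulator is described by the Szegő–Kolmogorov formula. The scalar $r+b^TXb$ equals the geometric mean of $r+\Phi(\theta)$, where $\Phi$ is the power spectrum of the plant, times a constant fixed by the unstable poles. When packets are dropped at random, the DARE gives way to the MARE [1,2]. The loop is then no longer time invariant, and the frequency-domain proof of the formula does not apply.

Much is known about the MARE at a fixed weighting. The existence of a stabilizing solution is characterized in [3], the homogeneous single-input equation is solved in [4], and the solution is expressed through closed-loop poles in [5]. In [6], the erasure channel is exchanged for an additive noise channel with a signal-to-noise constraint. The closest works are those of Vargas and González [7] and of Yan, Gao, Feng and Liu [8]. They keep the plant and move $\gamma$ into a new weighting $\omega$, and in [8] this $\omega$ is found by iterating on the block $\mathbb H_{uu}=\omega+b^TXb$ of a learned Q-function. These reductions leave a constraint to be solved again for each $r$.

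Here we study the opposite exchange. *Can one keep the weighting and move $\gamma$ into a new lossless plant that does not depend on $r$?* We allow limits of finite-dimensional plants and obtain the following answers for $\gamma$ above the critical value.

- With one input, an exact Szegő formula holds (Theorem 1), and the answer is yes for the whole matrix $X$ (Theorem 2). Bernoulli losses are not essential: it is enough that the system be mean-square stabilizable and that its random state matrices commute.
- With $m\ge2$ inputs, for every $\gamma\in(0,1)$ there is a stable plant for which the answer is no (Theorem 3).
- With one input and Bernoulli losses, the new spectrum comes from the old one by a free convolution power. The fixed-point equation of [8] is the subordination equation of that power (Theorem 4).

The main step is the positivity identity (10) below. It verifies an analytic criterion that is known in the theory of Markov–Krein transforms [9], [10, Theorem 1.21]. Free convolution powers and their subordination are taken from [11,12]; see also [13]. A similar exchange of random compression for regularization occurs in sketched least squares [14]. Extremal problems of Szegő type for a fixed operator or function have been studied in Fock spaces and complete Pick spaces [15,16]. We do not know of an earlier Szegő representation in the weighting for the equations considered here.

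Section 2 states the problem, and Section 3 solves it for one and for several inputs. Section 4 identifies the new spectrum. Section 5 gives two examples, the second showing that commutativity cannot be dropped. Section 6 concludes.

*Notations:* $\lambda_i^u(A)$ are the eigenvalues of $A$ outside the unit circle, $\rho(\cdot)$ is the spectral radius, and $\succeq$ is the semidefinite order. The superscript $T$ is the transpose, also for complex matrices, and $*$ is the adjoint. A prime denotes $d/dr$. We write $\mathbb C^+$ for the open upper half-plane and $\mathbb D_0=\mathbb C\setminus(-\infty,0]$.

## 2 Problem formulation

Let $A\in\mathbb R^{n\times n}$, let $B\in\mathbb R^{n\times m}$ have full column rank, and let $Q\succeq0$. The MARE with weighting $rI_m$ is
$$X=A^TXA-\gamma A^TXB(rI_m+B^TXB)^{-1}B^TXA+Q,\tag{1}$$
and $\gamma=1$ gives the DARE. As in [8], every plant in (1) has $(A,B)$ stabilizable and $(A,\sqrt Q)$ detectable.

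For $\gamma$ above a critical value $\gamma_c$, let $X_\gamma(r)$ be the largest positive semidefinite solution. It is the mean-square stabilizing solution whenever the latter exists. One has $\gamma_c=0$ if $\rho(A)<1$, and $\gamma_c=1-\prod_i|\lambda_i^u(A)|^{-2}$ if $m=1$ [2,8].

For the DARE, the return difference identity and Jensen's formula give the classical relation
$$\det\big(rI_m+B^TX_1(r)B\big)=\prod_i|\lambda_i^u(A)|^2\,\exp\int_{-\pi}^{\pi}\log\det\big(rI_m+\Phi(\theta)\big)\frac{d\theta}{2\pi},\tag{2}$$
where $\Phi(\theta)=B^T(e^{-i\theta}I-A^T)^{-1}Q(e^{i\theta}I-A)^{-1}B$.

The scalar case suggests our question. If $n=m=1$, then (1) is, for every $r$, the DARE of the plant with the same $B$ and with
$$\hat A^2=\frac{\gamma A^2}{1-(1-\gamma)A^2},\qquad \hat Q=\frac{Q}{1-(1-\gamma)A^2}.$$
In general we allow the state space to grow, while keeping the input channel.

**Definition 1.** A matrix function $Z$ on $(0,\infty)$ is *DARE-approximable* (relative to $B$) if there are finite-dimensional $m$-input plants $(\hat A_N,\hat B_N,\hat Q_N)$ and real matrices $J_N$, all independent of $r$, such that
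$$\hat B_N=J_NB,\qquad J_N^T\hat X_N(r)J_N\to Z(r)\quad\text{for all } r>0.$$
Here $\hat X_N(r)$ is the stabilizing DARE solution with weighting $rI_m$.

The condition $\hat B_N=J_NB$ forces the blocks $\mathbb H_{uu}$ of the lossless plants to converge to $rI_m+B^TZ(r)B$. Our problem is to decide whether $X_\gamma$ is DARE-approximable.

## 3 Approximating MARE by lossless plants

Let $\mathcal B_n$ be the class of real positive semidefinite $n\times n$ functions on $(0,\infty)$ that extend holomorphically to $\mathbb D_0$ with $\operatorname{Im}Z\succeq0$ on $\mathbb C^+$. These are the matrix complete Bernstein functions. We use two standard facts [17, Chapters 6–7]; the matrix version of the first follows by polarization.

**(F1)** $Z\in\mathcal B_n$ if and only if
$$Z(r)=\int_{[0,\infty]}k_r(s)\,d\Sigma(s),\qquad k_r(s)=\frac{r(1+s)}{r+s},\quad k_r(\infty)=r,$$
for a finite positive semidefinite matrix measure $\Sigma$, which is unique. The class is closed under pointwise limits on $(0,\infty)$. Such convergence implies weak convergence of the measures and locally uniform convergence on $\mathbb D_0$.

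**(F2)** If $g$ is holomorphic on $\mathbb D_0$, nonnegative on $(0,\infty)$, and satisfies $\operatorname{Im}g\le0$ on $\mathbb C^+$, then $g(r)=g_0+\int_{[0,\infty)}(r+s)^{-1}d\nu(s)$. The constant $g_0\ge0$ and the positive measure $\nu$ are unique.

### 3.1 Single-Input Case

Write $B=b\neq0$. We treat the more general equation of a system with i.i.d. state matrices (cf. [18]):
$$X=Q+\mathcal L\big(\Pi_r(X)\big),\qquad \Pi_r(X)=X-\frac{Xbb^TX}{r+b^TXb},\qquad \mathcal L(Y)=\mathbb E[\mathbf A^TY\mathbf A].\tag{3}$$
Here $Q\succeq0$ and $\mathbf A$ is a square-integrable real random matrix. For a vector $\kappa$, put
$$\mathcal K_\kappa(Y)=\mathcal L\big((I-b\kappa^T)^TY(I-b\kappa^T)\big).$$
These operators act on symmetric matrices and are extended complex-linearly. We use two assumptions.

**(S)** *Mean-square stabilizability:* $\rho(\mathcal K_{\kappa_0})<1$ for some $\kappa_0\in\mathbb R^n$.

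**(C)** *Commutativity:* $\mathbf A$ takes values in a commutative algebra $\mathfrak A\subset\mathbb R^{n\times n}$ containing $I$.

The MARE with $\gamma\in(\gamma_c,1]$ is a special case. Indeed, (1) reads
$$X-(1-\gamma)A^TXA=Q+\gamma A^T\Pi_r(X)A.$$
For $Q=I$ it has a solution $X_*\succ0$, so $(1-\gamma)\rho(A)^2<1$. Inverting the left side gives (3) with $\mathbf A=A^d$, where $\mathbb P(d=k)=\gamma(1-\gamma)^{k-1}$ for $k\ge1$, and with $Q$ replaced by $\mathbb E\sum_{0\le k<d}(A^k)^TQA^k$. Assumption (C) is clear. For $\kappa_0=X_*b/(r+b^TX_*b)$ we have $X_*\succeq I+\mathcal K_{\kappa_0}(X_*)$, which gives (S).

Other laws of $d$, for which these expectations are finite, describe acknowledged links with i.i.d. gaps between received packets. Two-state Markov channels are of this kind [19].

**Lemma 1.** *Under (S), equation (3) has a largest positive semidefinite solution $X(r)$ for every $r>0$, and $X\in\mathcal B_n$. Moreover:*

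1. *If $Q\succ0$, the gain $\kappa=Xb/(r+b^TXb)$ satisfies $\rho(\mathcal K_\kappa)<1$.*
2. *The solutions $X_{\varepsilon,t}$ for the data $(Q+\varepsilon I,\ t\mathcal L)$ tend to $X$ when first $t\uparrow1$ and then $\varepsilon\downarrow0$.*

**Proof.** For $X\succeq0$, completing the square gives
$$\Pi_r(X)=\min_\kappa\big\{(I-b\kappa^T)^TX(I-b\kappa^T)+r\kappa\kappa^T\big\},$$
with the minimum at the gain of $X$. Thus $\mathcal R(X)=Q+\mathcal L(\Pi_r(X))$ is monotone, and whenever $\rho(\mathcal K_\kappa)<1$,
$$0\preceq X\preceq\mathcal R(X)\quad\Longrightarrow\quad X\preceq\sum_{j\ge0}\mathcal K_\kappa^j\big(Q+r\mathcal L(\kappa\kappa^T)\big).\tag{4}$$
Taking $\kappa=\kappa_0$ shows that the increasing sequence $\mathcal R^j(0)$ converges to a solution.

Suppose $Q\succ0$. Every solution $X\succeq0$ then satisfies $X\succ\mathcal K_\kappa(X)$ for its own gain $\kappa$. Hence $\rho(\mathcal K_\kappa)<1$, and $X$ equals the series in (4). The solution is therefore unique, and it dominates every $\tilde X$ with $0\preceq\tilde X\preceq\mathcal R(\tilde X)$.

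For general $Q$, it follows that $X_{\varepsilon,t}$ increases in both parameters. Its limit as $t\uparrow1$ is $X_{\varepsilon,1}$ by uniqueness. The further limit as $\varepsilon\downarrow0$ solves (3) and dominates every positive semidefinite solution.

Finally, if $Z\in\mathcal B_n$, then $\Pi_r(Z(r))$ is a Schur complement of
$$[I\ \ b]^TZ(r)[I\ \ b]+\operatorname{diag}(0,r).$$
On $\mathbb C^+$ this matrix has positive semidefinite imaginary part and a nonzero last entry. Its Schur complement therefore also has positive semidefinite imaginary part. So all iterates $\mathcal R^j(0)$ lie in $\mathcal B_n$, and (F1) applies to each of the limits above. ∎

We say that $F$ has *Szegő form* if
$$F(r)=C\exp\int_{[0,\infty)}\log(r+s)\,d\nu(s),\qquad r>0,\tag{5}$$
where $C\ge1$ and $\nu$ is a probability measure with $\int\log(1+s)\,d\nu<\infty$. The next lemma is a half-line version of the criterion in [10].

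**Lemma 2.** *Let $F(r)=r+h(r)$ with $h\in\mathcal B_1$. Then $F$ has Szegő form if and only if $\operatorname{Im}(F'/F)\le0$ on $\mathbb C^+$. The pair $(C,\nu)$ is unique, and the Szegő form is preserved under pointwise limits of such functions.*

**Proof.** Formula (5) gives $F'/F=\int(r+s)^{-1}d\nu$, which proves necessity and uniqueness.

Conversely, apply (F2) to $g=F'/F$. By (F1), $F(r)/r$ decreases to some $C\ge1$, so $rg(r)\le1$. Hence $g_0=0$, and $\nu$ has mass $m_0\le1$. Since $rg(r)\le m_0$, we have $r\le F(r)\le F(1)r^{m_0}$ for $r\ge1$. This forces $m_0=1$. Integration gives
$$\log\frac{F(r)}r=\log F(1)-\int\log\frac{1+s}{1+s/r}\,d\nu(s).$$
Monotone convergence as $r\to\infty$ yields $\log F(1)=\log C+\int\log(1+s)\,d\nu$, and (5) follows. The inequality on $F'/F$ passes to limits by (F1). ∎

**Theorem 1.** *Under (S) and (C), the function $F(r)=r+b^TX(r)b$ has Szegő form. In particular, this holds for every single-input MARE with $\gamma>\gamma_c$.*

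**Proof.** The operator $\mathrm{id}-t\mathcal L$ is invertible for all but finitely many $t$. By Lemmas 1 and 2, we may therefore assume that $Q\succ0$ and that $\mathrm{id}-\mathcal L$ is invertible. Put
$$W=(\mathrm{id}-\mathcal L)^{-1}Q,\qquad \kappa=Xb/F,\qquad g=F'/F.$$
The matrix $W$ is real, symmetric and independent of $r$; it need not be semidefinite. The function $F$ has no zeros in $\mathbb D_0$, and (3) holds there by analytic continuation. It can be written as
$$(\mathrm{id}-\mathcal L)(W-X)=\mathcal L(F\kappa\kappa^T).\tag{6}$$

By Lemma 1, the holomorphic function $\det(\mathrm{id}-\mathcal K_{\kappa(r)})$ does not vanish for $r>0$, so its zeros are isolated. Fix $r\in\mathbb C^+$ that is not one of them.

*1) The derivative of the gain.* We claim that
$$\kappa'=D^T\kappa\qquad\text{for some } D\in\mathfrak A+i\mathfrak A.\tag{7}$$
Differentiating (3) gives
$$X'=\mathcal K_\kappa(X')+\mathcal L(\kappa\kappa^T).$$
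The subspace $\mathcal V=\{D^T\kappa: D\in\mathfrak A+i\mathfrak A\}$ contains $\kappa$. It is invariant under $\mathbf A^T$ and under $I-\kappa b^T$.

Consider the space of symmetric matrices with range in $\mathcal V$. It contains $\mathcal L(\kappa\kappa^T)$. It is invariant under $\mathcal K_\kappa$, hence also under $(\mathrm{id}-\mathcal K_\kappa)^{-1}$, and so it contains $X'$. Thus $\kappa'=X'b/F-g\kappa\in\mathcal V$, which proves (7).

*2) Two identities for $q=Db$.* Let $\mathcal E(Y)=D^TY+YD+gY$. By (7),
$$(F\kappa\kappa^T)'=\mathcal E(F\kappa\kappa^T).$$
By (C), $\mathcal E$ commutes with $\mathcal L$. Differentiating (6) therefore gives $X'=\mathcal E(X-W)$. We also have $X'b=(F\kappa)'=(D^T+gI)Xb$. Comparing the two expressions for $X'b$ gives
$$Xq=D^TWb+Wq+gWb.\tag{8}$$
Differentiating $b^T\kappa=1-r/F$ gives $b^TXq=rg-1$. Multiplying (8) by $b^T$ then yields
$$2\,b^TWq=rg-1-g\,b^TWb.\tag{9}$$

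*3) Positivity.* Multiply (8) by $q^*$ and use the complex conjugate of (9):
$$q^*Xq=b^TWD\bar Db+q^*Wq+\tfrac12\big(\bar r|g|^2-g-|g|^2b^TWb\big).$$
By (C), $D\bar D=\bar DD$, so $D\bar D$ is real. The number $q^*Wq$ is real as well. Since $X$ is complex symmetric, taking imaginary parts leaves
$$-\operatorname{Im}g=|g|^2\operatorname{Im}r+2\,q^*(\operatorname{Im}X)\,q.\tag{10}$$
The right side is nonnegative by Lemma 1. By continuity, $\operatorname{Im}g\le0$ on all of $\mathbb C^+$, and Lemma 2 completes the proof. ∎

**Remark 1.** Theorem 1 says more than $X\in\mathcal B_n$. It makes $F/F'$ a harmonic mean of the functions $r+s$, hence concave in $r$. In contrast, $h(r)=cr/(1+r)$ belongs to $\mathcal B_1$ for $c>0$, but its $F/F'$ tends to the strictly convex function $r(1+r)$ as $c\to\infty$.

The next theorem shows that, within $\mathcal B_n$, the scalar condition (5) is the only obstruction to approximating the whole matrix.

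**Theorem 2.** *For $m=1$, a function $Z$ is DARE-approximable if and only if $Z\in\mathcal B_n$ and $r+b^TZ(r)b$ has Szegő form. The plants can then be chosen with $\hat A_N$ nilpotent, and the convergence is locally uniform in $r$.*

*In particular, the largest solution of (3) is DARE-approximable under (S) and (C). So is $X_\gamma$ for every single-input MARE with $\gamma>\gamma_c$.*

**Proof.** Necessity follows from (2), (F1) and Lemmas 1 and 2. By (F1), the convergence in Definition 1 is locally uniform. A diagonal argument then shows that pointwise limits of DARE-approximable functions are DARE-approximable. We use this repeatedly to prove sufficiency.

*1) Finite impulse response plants.* Identify a real polynomial $p$ with its coefficient sequence in $\ell^2=\ell^2(\mathbb N_0;\mathbb R)$. Let $G$ be multiplication by $zp(z)$, and put $S=GG^*$.

For $L>\deg p$, take the state space $\mathbb R^L\subset\ell^2$. Let $\hat A$ be the backward shift, $\hat b=p$, and $\hat Q$ the projection on the first coordinate. From the initial state $\xi$, the first coordinate of the state runs through the sequence $\xi+Gu$. Hence
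$$\xi^T\hat X(r)\xi=\min_{u\in\ell^2}\big(\|\xi+Gu\|^2+r\|u\|^2\big)=\big\langle r(r+S)^{-1}\xi,\xi\big\rangle.$$
Let $J:\mathbb R^n\to\ell^2$ be any linear map with $Jb=p$. Truncating $J$ to its first $L$ coordinates preserves $Jb=p$. Letting $L\to\infty$ shows that
$$J^*\,r(r+S)^{-1}J\quad\text{is DARE-approximable.}\tag{11}$$

*2) Matching $b^TZb$.* Let $(C,\nu)$ be the pair of $F=r+b^TZb$, and let $\nu^{(N)}$ be the image of $\nu$ under $s\mapsto\min(s,N)$. Choose an even function $\phi_N\ge0$ on the circle whose distribution under $d\theta/2\pi$ is
$$(1-N^{-1})\,\nu^{(N)}+N^{-1}\delta_{C^N}.$$
Since $N^{-1}\log(r+C^N)\to\log C$, we have $\int\log(r+\phi_N)\,d\theta/2\pi\to\log F(r)$.

There is an even positive trigonometric polynomial within $L^1$-distance $1/N$ of $\phi_N$ whose range contains $[1/N,N]$. To obtain it, approximate $\phi_N$ by a positive continuous function, modify that function on very short arcs, and apply the Weierstrass theorem. By the Fejér–Riesz theorem, the result equals $|p_N(e^{i\theta})|^2$ for a real polynomial $p_N$.

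Let $S_N$ be the corresponding operator. Since $s\mapsto\log(r+s)$ is Lipschitz on $[0,\infty)$, formula (2) gives
$$\langle r(r+S_N)^{-1}p_N,p_N\rangle\to b^TZ(r)b.$$
The left side is $\int k_r\,d\sigma_N$, where $(1+s)\,d\sigma_N(s)$ is the spectral measure of $S_N$ at $p_N$. Let $\Sigma$ represent $Z$ as in (F1). Then $\sigma_N\to\sigma:=b^T\Sigma b$ weakly on $[0,\infty]$.

*3) Matching the other entries.* Take the Schur complement along $b$ of the density of $\Sigma$ with respect to $\operatorname{tr}\Sigma$. This gives
$$d\Sigma=ff^T\,d\sigma+d\Sigma_\perp,\qquad f\in L^2(\sigma)^n,\quad b^Tf=1,\quad \Sigma_\perp\succeq0,\quad\Sigma_\perp b=0.$$
Approximate the component of $f$ orthogonal to $b$ in $L^2(\sigma)$, and approximate $\Sigma_\perp$ weakly by atomic measures. Neither operation changes $\sigma$. We may thus assume that $f$ is continuous on $[0,\infty]$ with $b^Tf\equiv1$, and that
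$$\Sigma_\perp=\sum_{j=1}^{K}w_jw_j^T\delta_{s_j},\qquad w_j^Tb=0,\quad 0<s_j<\infty.$$

Fix $N$ so large that $s_j=|p_N(e^{i\theta_j})|^2$ for suitable angles $\theta_j$. Let $\eta_j$ be the normalized restriction of the sequence $\cos(k\theta_j)$ to an interval of indices, with the $K$ intervals disjoint. Define
$$Jx=(x^Tf)(S_N)\,p_N+\sum_j\sqrt{1+s_j}\,(w_j^Tx)\,\eta_j.$$
Then $Jb=p_N$.

Let the lengths and left endpoints of the intervals tend to infinity. The $\eta_j$ remain orthonormal and tend weakly to zero. Away from the origin, $S_N$ is the convolution with symbol $|p_N|^2$, so $\|(S_N-s_j)\eta_j\|\to0$. Consequently,
$$J^*r(r+S_N)^{-1}J\ \to\ \int k_r\,ff^T\,d\sigma_N+\int k_r\,d\Sigma_\perp.$$
By (11), the right side is DARE-approximable. It tends to $Z(r)$ as $N\to\infty$. ∎

**Remark 2.** Consider a continuous non-strict inequality between the values of $b^TXb$ at finitely many weightings. If it holds for single-input DAREs of all orders, then it also holds for (3) under (S) and (C). Theorem 2 gives no bound on the orders of the approximating plants, and it does not assert that a single finite-dimensional plant is exact.

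### 3.2 Multi-Input Case

With several inputs the answer is negative, even for the determinant of $\mathbb H_{uu}$.

**Theorem 3.** *For every $m\ge2$ and $\gamma\in(0,1)$, there is a plant of order $m+2$ with $\rho(A)<1$ such that*
$$\Delta(r)=\det\big(rI_m+B^TX_\gamma(r)B\big)$$
*is not a pointwise limit on $(0,\infty)$ of the corresponding determinants of $m$-input DAREs. In particular, $X_\gamma$ is not DARE-approximable.*

**Proof.** *1) A necessary condition.* By (2), the determinant $\Delta_N$ of an $m$-input DARE satisfies
$$\log\frac{\Delta_N(r)}{\Delta_N(1)}=\int\log\frac{r+s}{1+s}\,d\nu_N(s)$$
for a positive measure $\nu_N$ of mass $m$ on $[0,\infty)$. The integrand vanishes at infinity. If $\Delta_N\to\Delta$, a vague subsequential limit $\nu$ therefore satisfies
$$\frac{\Delta'(r)}{\Delta(r)}=\int\frac{d\nu(s)}{r+s},\qquad \nu\ge0,\quad \nu([0,\infty))\le m.\tag{12}$$

*2) The plant.* Choose $a,c>0$ with $a^2+c^2=1$ and $\gamma a>\sqrt{1-\gamma}\,c$. For $m=2$, take
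$$A=\begin{bmatrix}0&a&0&0\\1&0&0&0\\0&0&0&0\\0&c&1&0\end{bmatrix},\qquad B=\begin{bmatrix}c&0\\0&0\\0&1\\-a&0\end{bmatrix},\qquad Q=\operatorname{diag}(0,0,0,1).$$
For $m>2$, append $m-2$ decoupled scalar plants with $(A,B,Q)=(0,1,0)$. This multiplies $\Delta$ by $r^{m-2}$.

For $U=\operatorname{diag}(-1,1,1,-1)$ we have $UAU=-A$, $UB=B\operatorname{diag}(-1,1)$ and $UQU=Q$. So the largest solution satisfies $UXU=X$. The last column of $A$ is zero, so $X$ and $Q$ have the same last column. Hence
$$X=\operatorname{diag}(1-\delta,\,Y,\,1),\qquad \delta\le1,\quad Y\in\mathbb R^{2\times2}.$$
Then $rI+B^TXB=\operatorname{diag}(f_1,f_2)$, with $f_1=r+1-c^2\delta>a^2$ and $f_2=r+Y_{22}$.

Put $\chi=1-\gamma a^2\delta/f_1>0$. The entries of (1) are
$$Y_{11}=1-\delta+c^2\delta\chi,\qquad Y_{12}=c\chi,\qquad Y_{22}=1-\frac{\gamma a^2}{f_1},\qquad 1-\delta=Y_{11}-\frac{\gamma Y_{12}^2}{f_2}.$$
They give $\delta f_2=\gamma\chi$. Equivalently, $\delta V=\gamma f_1$, where $V=f_1f_2+\gamma^2a^2$.

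Put $\alpha=a\sqrt{\gamma(1-\gamma)}$ and $\beta=c\sqrt\gamma$. The formulas for $f_1$ and $f_2$ become
$$r+1=f_1\,\frac{V+\beta^2}{V},\qquad (r+1)f_1=V+\alpha^2.$$
Therefore
$$(r+1)^2=V+\alpha^2+\beta^2+\frac{\alpha^2\beta^2}{V},\qquad \Delta=r^{m-2}\,(V-\gamma^2a^2).\tag{13}$$

*3) The contradiction.* For large $r$, $V$ is the root of (13) with $|V|>\alpha\beta$. This root is holomorphic in the connected domain where $r+1\notin[-\alpha-\beta,\alpha+\beta]$.

Our choice of $a$ means that $\gamma^2a^2>\alpha\beta$. Hence $V$ takes the value $\gamma^2a^2$ at the two points
$$r_\pm=-1\pm\sqrt{\gamma a^2+c^2}<0.$$
Both lie in that domain, and so does $r=0$.

Suppose that (12) holds. By analytic continuation through $\mathbb C^+$, the measure $\nu$ has atoms of mass at least $1$, $1$ and $m-2$ at $-r_+$, $-r_-$ and $0$. These exhaust its mass. Thus $V-\gamma^2a^2$ is a nonzero constant times $(r-r_+)(r-r_-)$. By (13), $\alpha^2\beta^2/V$ is then a polynomial too. This is impossible, because $\alpha\beta\ne0$ and $V$ is a nonconstant polynomial. ∎

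## 4 Determining the new spectrum without system model

We return to the single-input MARE. Put $F_\gamma(r)=r+b^TX_\gamma(r)b$, and let $(C_\gamma,\nu_\gamma)$ be its pair in (5). The function $F_1(\omega)$ is the block $\mathbb H_{uu}$ that Q-learning returns on the lossless link [8]. By (2), $C_1=1/(1-\gamma_c)$ and $\nu_1$ is the distribution of $\Phi$. We now express $(C_\gamma,\nu_\gamma)$ in terms of $F_1$ alone.

The *Markov–Krein transform* [9] of a probability measure $\nu$ on $[0,\infty)$ with finite logarithmic moment is the probability measure $\mathcal M(\nu)$ defined by
$$\int\frac{d\mathcal M(\nu)(s)}{r+s}=\exp\Big(-\int\log(r+s)\,d\nu(s)\Big).$$
It determines $\nu$.

For a probability measure $\mu$ on $\mathbb R$, write $H_\mu(z)=\big(\int(z+s)^{-1}d\mu(s)\big)^{-1}$. We use the subordination theorem of [12], applied to the reflection of $\mu$. For $t\ge1$ and $z\in\mathbb C^+$, the free additive convolution power $\mu^{\boxplus t}$ satisfies $H_{\mu^{\boxplus t}}(z)=H_\mu(\omega)$, where $\omega\in\mathbb C^+$ solves
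$$\omega=\frac zt+\Big(1-\frac1t\Big)H_\mu(\omega).\tag{14}$$
This solution is unique, because a holomorphic self-map of $\mathbb C^+$ other than the identity has at most one fixed point.

**Theorem 4.** *Let $m=1$ and $\gamma\in(\gamma_c,1]$. Put $\tau=(\gamma-\gamma_c)/(1-\gamma_c)$, and let $\mathrm{Dil}_\tau$ denote the image of a measure under $s\mapsto\tau s$. Then*
$$C_\gamma=\frac{\gamma}{\gamma-\gamma_c},\qquad \mathcal M(\nu_\gamma)=\mathrm{Dil}_\tau\Big(\mathcal M(\nu_1)^{\boxplus1/\tau}\Big).$$

**Proof.** Let $\mu=\mathcal M(\nu_1)$, so that $F_1=C_1H_\mu$. As in [7,8], the matrix $X_\gamma(r)$ solves the DARE with weighting
$$\omega=\frac r\gamma+\frac{1-\gamma}{\gamma}\,b^TX_\gamma(r)b.$$
By detectability, that DARE has only one positive semidefinite solution. Hence $F_\gamma(r)=\gamma F_1(\omega)$. Since $(1-\gamma)C_1=1-\tau$,
$$\omega=r+(1-\gamma)F_1(\omega)=r+(1-\tau)H_\mu(\omega).\tag{15}$$

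By Lemma 1, these identities extend to $r\in\mathbb C^+$, where $\omega\in\mathbb C^+$. Now (15) is (14) with $t=1/\tau$ and $z=r/\tau$. For $\mu_\tau=\mathrm{Dil}_\tau(\mu^{\boxplus1/\tau})$ we obtain
$$H_{\mu_\tau}(r)=\tau H_{\mu^{\boxplus1/\tau}}(r/\tau)=\tau H_\mu(\omega)=\frac{\gamma-\gamma_c}{\gamma}\,F_\gamma(r).$$
By Theorem 1, $F_\gamma=C_\gamma H_{\mathcal M(\nu_\gamma)}$. Dividing by $r$ and letting $r\to i\infty$ identifies $C_\gamma$. Uniqueness of the Stieltjes transform then identifies the measure. ∎

**Remark 3.** For compactly supported $\mu$, the measure $\mu_\tau$ is the limiting eigenvalue distribution of a corner of relative size $\tau$ in a large, unitarily invariant Hermitian matrix with spectral distribution $\mu$ [11,13]. In this sense Bernoulli loss acts on $\mathbb H_{uu}$ as a random compression. The critical value $\gamma_c$ is the point at which the size of the corner reaches zero.

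## 5 Examples

**Example 1.** The plant simulated in [8] is
$$A=\begin{bmatrix}1&0.5\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I_2.$$
Here $\gamma_c=0$, so $C_\gamma=1$ and $\tau=\gamma$. Put $w=X_{22}/X_{12}$. The entries of (1) give
$$X_{11}=1+2w,\qquad X_{12}=w^2+\tfrac w2-1,\qquad F_\gamma=\gamma X_{12}^2,\qquad r=\gamma X_{12}^2-wX_{12}.$$
Differentiating with respect to $w$ gives the Stieltjes transform of the new spectrum:
$$\int\frac{d\nu_\gamma(s)}{r+s}=\Big(r+\frac{(w^2+1)X_{12}}{4w+1}\Big)^{-1}.$$
For $r=10$ and $\gamma=0.8$ we get $w\approx2.2557$, in agreement with the solution reported in [8]. Under $\nu_{0.8}$, the variable $10+s$ has geometric mean about $21.77$ and harmonic mean about $13.17$.

**Example 2.** Assumption (C) cannot be dropped. Let $n=3$, $b=(1,0,0)^T$, $a=3/5$ and $c=4/5$. Take
$$A_1x=(0,\,x_1,\,ax_3)^T,\qquad A_2x=(0,\,0,\,x_1-x_2)^T,\qquad x^TQx=(x_1+x_2)^2+(x_1+cx_3)^2.$$
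Let $\mathbf A$ be $\sqrt2A_1$ or $\sqrt2A_2$ with equal probability. Then
$$x^T\mathcal L(Y)x=Y_{22}x_1^2+2aY_{23}x_1x_3+Y_{33}\big(a^2x_3^2+(x_1-x_2)^2\big).$$
Thus $\rho(\mathcal L)=a^2$, and (S) holds with $\kappa_0=0$. The matrix $W=(\mathrm{id}-\mathcal L)^{-1}Q$ is given by
$$x^TWx=5x_1^2+2x_2^2+x_3^2+2cx_1x_3.$$

Put $v=Xb$ and $Y=W-X+vv^T/F$, so that (3) reads $W-X=\mathcal L(Y)$. Its $(3,3)$ entry gives $c^2Y_{33}=v_3^2/F$, so we may write $Y_{33}=Fu^2$ with $u\ge0$. The other entries give
$$v_2=Fu^2,\qquad Y_{23}=u^2v_3,\qquad v_3=c-au^2v_3,\qquad Y_{22}=F(u^2+u^4),\qquad v_1=5-Y_{22}-Y_{33}.$$
Since $F=r+v_1$, it follows that
$$F=\frac1{u(1+au^2)},\qquad r+5=\frac{(1+u^2)^2}{u(1+au^2)}.$$

Large $r$ corresponds to small $u>0$. Continue these identities along a small quarter circle to the negative imaginary axis, and then along $u=-iy$ with $0<y<1$. On this path $r$ stays in $\mathbb D_0$, and on its last part
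$$r=-5+i\,\frac{(1-y^2)^2}{y(1-ay^2)},\qquad |F|=\frac1{y(1-ay^2)}.$$
At $y=3/4$ we have $\operatorname{Im}r>0$ and $|F|<2.02$. As $y\uparrow1$, we have $\operatorname{Im}r\to0$ and $|F|\to2.5$.

Formula (5) would make $|F(-5+i\eta)|$ increasing in $\eta>0$. Hence $F$ does not have Szegő form, and by Theorem 2 the solution $X$ is not DARE-approximable.

## 6 Conclusion

For one input and $\gamma>\gamma_c$, the MARE satisfies an exact Szegő formula. Its characteristic parameter can therefore be moved into a lossless plant, to any accuracy on any compact range of weightings. The same holds for mean-square stabilizable single-input systems with commuting i.i.d. state matrices. For Bernoulli losses, the new spectrum is given by a free convolution power of order $(1-\gamma_c)/(\gamma-\gamma_c)$. Theorem 3 and Example 2 show that neither the single input nor commutativity can be omitted in general. The smallest order of a lossless plant that achieves a prescribed accuracy remains open.
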